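# Exact Sampling of the Perturbed Lower Level in Linearly Constrained Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linearly constrained bilevel problem can be smoothed by adding a random linear term to its lower-level (LL) objective and averaging. Existing methods draw the perturbation, solve the LL problem approximately, and assume that the active set is correct. The averaged objective, however, depends only on the *law* of the perturbed solution. We show that for Gaussian perturbations of variance $\sigma^2$ this law can be sampled *exactly*, active set included, from finitely many noisy LL derivatives. The expected number of oracle calls is $O(\sigma_g^2/\sigma^2+\kappa^2d\Lambda)$. Here $\sigma_g$ bounds the gradient noise, $\kappa$ is the condition number, $d$ is the LL dimension, and $\Lambda$ is logarithmic for box constraints. The first term is optimal, and no constraint qualification is needed. In contrast, finding the active set for a perturbation drawn in advance, with error probability $\eta$, costs $\Omega(\sigma_g^2/(\sigma^2\eta))$ calls. The sampler gives unbiased implicit gradients. With it, for fixed $\sigma$, plain SGD finds an $\epsilon$-stationary point of the averaged objective in $O(\epsilon^{-4})$ calls, with noise at both levels.

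## 1 Introduction

A bilevel problem minimizes an upper-level (UL) objective at the solution of an LL problem. Inequality constraints in the LL make the resulting implicit function $F$ nonsmooth. Khanduri et al. [1], extending [2], smooth it by averaging over a random linear perturbation. We study their formulation with Gaussian perturbations, as in their experiments:

> **Perturbed bilevel problem with linear constraints**
> $$\min_{x}\ \bar F(x):=\mathbb E_{q\sim\mathcal N(0,\sigma^2I_d)}\,f(x,y_q(x)),\qquad y_q(x):=\operatorname*{arg\,min}_{Ay+Bx\le b}\ g(x,y)+q^\top y. \tag{1}$$

Here $y\in\mathbb R^d$ and there are $k$ constraints. Both $f=\mathbb E\tilde f(\cdot;\xi)$ and $g=\mathbb E\tilde g(\cdot;\zeta)$ are accessed through samples.

The implicit gradient depends discontinuously on the constraints active at $y_q(x)$. The analysis in [1] therefore assumes that an approximate solution has the correct active set [1, Assumption 4]. It treats deterministic $g$ and regards stochastic $g$ as a routine extension. With noisy gradients, though, no solver can guarantee that assumption at finite expected cost (Theorem 4.1(b)).

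On the other hand, (1) involves only the law of $y_q(x)$, and the implicit gradient formula never uses the value of $q$. This suggests a question.

*Can the perturbed solution be drawn exactly, without solving the LL problem for any prescribed perturbation?*

Other work on linear LL constraints targets $(\epsilon,\delta)$-Goldstein stationarity of $F$, meaning that a convex combination of subgradients within distance $\delta$ has norm at most $\epsilon$. The dimension-free method of [3] uses exact dual variables. The rate in [4] assumes active-set identification, and [5] uses a biased estimator under the linear independence constraint qualification (LICQ). Multilevel methods nearly remove the bias in estimating a minimizer [6], but do not produce samples from its law.

| Method | Target | LL oracle | Active set | Measure | Complexity |
|---|---|---|---|---|---|
| DS-BLO [1] | $\bar F$ | exact | assumed | Goldstein | $\tilde O(\epsilon^{-4}\delta^{-1})$ iterations |
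| [4] | $F$ | exact | assumed | Goldstein | $\tilde O(\epsilon^{-3}\delta^{-1})$ |
| [5] | $F$ | noisy | approximated | Goldstein | $\tilde O(\epsilon^{-5}\delta^{-1})$ |
| This work | $\bar F$ | noisy | sampled exactly | Goldstein | $O(\epsilon^{-3}\delta^{-1})$ |
| This work | $\bar F$ | noisy | sampled exactly | gradient norm | $O(\epsilon^{-4})$ |

*Table 1. Dependence on $\epsilon$ and $\delta$. Our constants also depend on $\sigma$ and $d$. The methods of [4, 5] use no Hessians.*

**Contributions of this work.**

- We give an exact sampler for $y_q(x)$ and its active set (Theorem 3.6). It absorbs the oracle noise into a perturbation that it never observes.
- Its main tool is a *Gaussian factory*, which turns bounded unbiased samples of an unknown vector $m$ into an exact draw from $\mathcal N(m,\tau^2I)$ at optimal cost (Lemma 3.1).
- We solve (1) at the rates of single-level stochastic optimization, without LICQ or an identification assumption (Theorem 3.7).
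- We show that the leading cost is optimal. We also show that exactness is lost if the perturbation is prescribed or has small compact support, or if the noise has only bounded variance (Theorem 4.1).

**Comparison with work on sampling.** The closest result is that of Chen, Chewi, Daskalakis and Rakhlin [7]. They sample log-concave densities from stochastic gradients, at a cost polylogarithmic in the total variation error. Our target is a perturbed minimizer, which has mass on every face of the polytope, and our error is zero. The same random minimizer underlies objective perturbation in differential privacy [8]. There its unavailability has led to approximate mechanisms [9, 10].

We borrow several tools. The normal map is Robinson's [11], and densities such as (3) appear in [8, 12]. Our recursion has the form of SARAH [13]. The factory builds on Bernoulli factories [14], Poisson estimators [15], and rejection from signed kernels [16]. Locating a limit with certainty and then finishing by rejection is a strategy from diffusion simulation [17].

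## 2 The law of the perturbed solution

**Assumption 1.** The following hold for the LL problem.

(a) For every $x$ the feasible set is nonempty, with diameter at most $D$.

(b) Almost surely, $\tilde g$ is $C^2$, $\mu I\preceq\nabla^2_{yy}\tilde g\preceq LI$ and $\|\nabla^2_{xy}\tilde g\|\le L$. Both Hessian blocks are $L_H$-Lipschitz in $(x,y)$.

(c) The derivatives of $\tilde g$ are unbiased, and $\|\nabla_y\tilde g-\nabla_yg\|\le\sigma_g$ almost surely at feasible points.

**Assumption 2.** The gradient of $f$ is $L_f$-Lipschitz and has norm at most $\bar L_f$. Its estimate $\nabla\tilde f$ is unbiased with variance at most $\sigma_f^2$. Also $\Delta:=\bar F(x_1)-\inf\bar F<\infty$.

Assumption 1(b) imposes on each sample the regularity that [1] imposes on $g$. Assumption 1(c) cannot be relaxed to a variance bound (Theorem 4.1(c)).

An *oracle call* evaluates the derivatives of one sample at one point. We use each sample at no more than two points. Real arithmetic, projections and draws from explicitly known distributions are not counted. Put $\kappa=L/\mu$, assume $\kappa\ge2$ without loss of generality, and let $\rho=1-1/\kappa$. The letter $c$ denotes absolute constants.

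**Lemma 2.1.** Under Assumption 1(a), $B=AB'$ for some matrix $B'$.

The substitution $y\mapsto y+B'x$ therefore removes the coupling. It leaves the LL problem at each $x$ unchanged up to translation, and changes the remaining constants by factors depending only on $\|B'\|$. From now on $B=0$ and $Y=\{y:Ay\le b\}$.

### 2.1 The normal map

Fix $x$ and omit it from the notation. Let $\Pi$ be the projection onto $Y$, and define
$$\mathcal T_\zeta(z)=\Pi z-\tfrac1L\nabla\tilde g(\Pi z;\zeta),\qquad \Psi_\zeta(z)=L\,(z-\mathcal T_\zeta(z)).$$
Dropping the subscript $\zeta$ denotes expectation.

A *cell* is the set of all $z$ for which $\Pi z$ has a given active set. We use the following standard facts [11].

- Cells are convex. Their closures are the sums of a face of $Y$ and its normal cone.
- On a cell, $\Pi$ is affine. Its linear part is the orthogonal projector $P$ onto the null space of the active rows of $A$.
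- The walls between cells correspond to pairs consisting of a face and one of its facets.

Hence all walls lie in $M\le k2^k$ hyperplanes, and $M=2d$ for a box. Inside a cell put $W_\zeta(z)=P\big(I-\tfrac1L\nabla^2\tilde g(\Pi z;\zeta)\big)P$, so that $0\preceq W_\zeta\preceq\rho I$. Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and write $\phi=\phi_1$.

**Lemma 2.2.** (a) Each $\mathcal T_\zeta$ is a $\rho$-contraction. The maps $\Psi$ and $\Psi_\zeta$ are bijections, and both satisfy
$$\mu\|z-z'\|\le\|\Psi(z)-\Psi(z')\|\le2L\|z-z'\|. \tag{2}$$
Moreover $y_q=\Pi z_q$, where $z_q:=\Psi^{-1}(-q)$.

(b) The vector $z_q$ has density
$$p(z)=L^d\,\phi_\sigma(\Psi(z))\,\det(I-W(z)). \tag{3}$$

(c) The probability that $z_q$ lies within distance $h$ of a given hyperplane is at most $2Lh/\sigma$.

It thus suffices to sample from $p$. A sample $z$ yields the solution $\Pi z$ and its active set.

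### 2.2 The implicit gradient

Write $p_x$ for the density (3) at $x$. With all derivatives evaluated at $(x,\Pi z)$, define
$$G(x,z)=\nabla_xf-\tfrac1L\nabla^2_{xy}g\,(I-W)^{-1}P\,\nabla_yf .$$

**Proposition 2.3.** We have $\nabla\bar F(x)=\int G(x,z)p_x(z)\,dz$. This gradient is Lipschitz with constant
$$L_{\bar F}=(1+\kappa)\Big[L_f+\bar L_f\Big(\frac L\sigma+\frac{3dL_H}{\mu}\Big)\Big].$$

The first statement is the formula of [1, Proposition 2.3], here without LICQ. The second shows that $\bar F$, which [1] treats as not Lipschitz smooth, is Lipschitz smooth when $q$ is Gaussian. Appendix A.1 contains the proofs for this section.

## 3 An exact sampler for the perturbed lower level

The sampler is a projected gradient method in which every gradient increment is made exactly Gaussian. The errors then add up to a perturbation with the right law, and the iterates converge linearly to the solution for that perturbation. We first describe how the increments are produced.

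**Lemma 3.1 (Gaussian factory).** Let $R,\tau>0$ and $\eta\in(0,1)$. There is a procedure $\textsf{Gauss}$ that reads i.i.d. vectors $X_i\in\mathbb R^d$ with $\|X_i\|\le R$ and unknown mean $m$, together with an independent bit $\alpha\sim\text{Bernoulli}(\eta)$. Its output $r$ and the number $C$ of vectors it reads satisfy:

(a) $r\sim\mathcal N(m,\tau^2I)$;

(b) $(\mathbb EC^2)^{1/2}\le c\,(1+\sqrt d\,R/\tau+R^2/\tau^2)$;

(c) if $\alpha=0$, then $\|r\|\le R+5\tau\sqrt{d/\eta}$.

We call $\alpha$ an *alarm*. Drawing all alarms in advance lets us bound all future iterates with certainty, even though Gaussian noise is unbounded. For $j\ge1$ we use the parameters
$$\tau_0^2=\frac{\sigma^2}2,\qquad \tau_j^2=\frac{\sigma^2\rho^{j-1}}{2\kappa},\qquad \eta_j=1-\exp(-\rho^{j/2}).$$
Note that $\sum_{j\ge0}\tau_j^2=\sigma^2$. The alarm times form the support of a Poisson process on the positive integers with intensities $\rho^{j/2}$. The total intensity is finite, so all alarms can be generated at once.

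To stop the iteration we use a family of cubes. Let $z^{\rm in}=\mathcal T_\zeta(y^0)$ for some $y^0\in Y$ and one sample $\zeta$. Put $D_0=D+\sigma_g/L$ and $h_0=\sigma/L$. Take the grid of half-open cubes of side $h_0$, shifted by a uniform vector in $[0,h_0)^d$, together with its dyadic refinements. A cube with center $\bar z$ and side $h$ is *good* if the $2d$ points $\bar z\pm dh\,e_i$ lie in one cell and
$$\sqrt d\,h\Big(\frac{L\,S(\bar z)}{\sigma^2}+\frac{dL_H}\mu\Big)\le1,\qquad S(\bar z):=\sigma_g+\sigma\sqrt d+2L(\|\bar z-z^{\rm in}\|+D_0). \tag{4}$$
Testing goodness requires no oracle calls.

> **Algorithm 1. Exact LL sampler**
>
> 1. Compute a warm start $z_0$ by Lemma 3.2. Draw the grid and independent alarms $\alpha_j\sim\text{Bernoulli}(\eta_j)$, $j\ge1$.
> 2. Draw $\zeta_0$. Apply $\textsf{Gauss}$ to samples of $\Psi_\zeta(z_0)-\Psi_{\zeta_0}(z_0)$, with $R=2\sigma_g+\sigma$, $\tau=\tau_0$ and a fresh fair bit. Add $\Psi_{\zeta_0}(z_0)$ and call the result $r_0$.
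> 3. For $j=0,1,\dots$:
>    - Put $s_j=\big(\|r_j\|+30\sigma\sqrt{\kappa d}\,\rho^{j/4}\big)/\mu$.
>    - If $\alpha_i=0$ for all $i>j$ and the ball $\mathbb B(z_j,s_j)$ lies in a good cube, go to Step 4.
>    - Set $z_{j+1}=z_j-r_j/L$.
>    - Obtain $r_{j+1}$ by applying $\textsf{Gauss}$ to samples of $L[\mathcal T_\zeta(z_j)-\mathcal T_\zeta(z_{j+1})]$, with $R=\rho\|r_j\|$, $\tau=\tau_{j+1}$ and alarm $\alpha_{j+1}$.
> 4. Let $Q$ be the largest good cube containing the ball. Return $z\sim p(\cdot\mid Q)$, using Lemma 3.5.

The value of $R$ in Step 3 is valid by Lemma 2.2(a).

### 3.1 Convergence guarantees

Define
$$\Xi=\kappa+d+M+\frac{\sigma_g+LD}\sigma+\frac{\sigma L_H}{\mu^2},\qquad\Lambda=\log\Xi .$$
Thus $\Lambda$ is logarithmic for a box, and is $O(k)$ plus logarithmic terms for any polytope. It does not depend on the conditioning of $A$. The next four lemmas are proved in Appendix A.2.

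**Lemma 3.2 (Warm start).** With $O(\kappa^2\Lambda)$ calls one can compute $z_0$ such that $\mathbb E\|\Psi(z_0)\|^2\le\sigma^2+3\sigma_g^2/\kappa^2$.

In Lemmas 3.3 and 3.4 we condition on $(z^{\rm in},z_0)$. We also imagine the recursion of Step 3 continued forever, regardless of the stopping test.

**Lemma 3.3 (Hidden perturbation).** The iterates converge almost surely to a limit $z_\infty$ with density $p$. Moreover,
$$(\mathbb E\|r_j\|^4)^{1/2}\le\rho^{2j}\|\Psi(z_0)\|^2+5d\sigma^2\rho^j. \tag{5}$$

This lemma uses only gradients, and it holds for any closed convex $Y$. Polyhedrality and Hessians are needed only to finish in finite time.

**Lemma 3.4 (Stopping).** Let $J$ be the index at which Step 3 ends, and put $\Xi_0=\Xi+\|\Psi(z_0)\|/\sigma$. Then $\mathbb P(J>j)\le\Xi_0^{\,c}\rho^{j/12}$. Almost surely, $z_\infty\in\mathbb B(z_J,s_J)$.

**Lemma 3.5 (Sampling in a cube).** For a good cube $Q$, one can sample exactly from $p(\cdot\mid Q)$ with $O(\kappa)$ expected calls.

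**Theorem 3.6 (Exact sampling).** Under Assumption 1, the output $z$ of Algorithm 1 has density $p$. In particular, $\Pi z$ has exactly the law of $y_q(x)$. The expected number of oracle calls is
$$O\Big(\frac{\sigma_g^2}{\sigma^2}+\kappa^2d\,\Lambda\Big). \tag{6}$$

*Proof.* Condition on $z^{\rm in}$, $z_0$ and the grid. The maximal good cubes are then fixed and pairwise disjoint. Dyadic cubes containing a common point are nested, so by Lemma 3.4, $Q$ is the maximal good cube containing $z_\infty$. The recursion does not use the grid, so $z_\infty$ still has density $p$. Each maximal good cube $Q'$ is therefore selected with probability $p(Q')$. Step 4 resamples within it using fresh randomness, and the output has density $p$.

For the cost, condition only on $(z^{\rm in},z_0)$. Let $C_{j+1}$ be the number of calls used to produce $r_{j+1}$. Lemma 3.1(b) and (5) give
$$(\mathbb EC_{j+1}^2)^{1/2}\le c\Big(d+\frac{(\mathbb E\|r_j\|^4)^{1/2}}{\tau_{j+1}^2}\Big)\le c\kappa\Big(d+\rho^j\frac{\|\Psi(z_0)\|^2}{\sigma^2}\Big).$$
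By Lemma 3.4, $\sum_j\mathbb P(J>j)^{1/2}\le c\kappa\log\Xi_0$. By Cauchy–Schwarz, the expected cost of Step 3 is at most
$$\sum_{j\ge0}(\mathbb EC_{j+1}^2)^{1/2}\,\mathbb P(J>j)^{1/2}\le c\kappa^2d\log\Xi_0+c\kappa^2\frac{\|\Psi(z_0)\|^2}{\sigma^2}.$$
Averaging over $z_0$, with Lemma 3.2 and Jensen's inequality, bounds this by (6). Steps 1, 2 and 4 cost $O(\kappa^2\Lambda)$, $O(d+\sigma_g^2/\sigma^2)$ and $O(\kappa)$, respectively. ∎

The output is the exact LL solution for $q=-\Psi(z)$, and this $q$ is exactly Gaussian. The algorithm never needs its value. When $\sigma_g=0$, the theorem also gives a finite, exact implementation of Gaussian objective perturbation over a polytope.

We now return to the UL. Given $z$ from Algorithm 1, draw $N\ge0$ with $\mathbb P(N=i)=\rho^i/\kappa$ and fresh samples $\xi,\zeta_0,\dots,\zeta_N$. Form the randomized Neumann estimate, a variant of the one in [18]:
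$$\hat G=\nabla_x\tilde f(\cdot;\xi)-\frac1{\mu\rho^N}\,\nabla^2_{xy}\tilde g(\cdot;\zeta_0)\,W_{\zeta_1}\cdots W_{\zeta_N}\,P\,\nabla_y\tilde f(\cdot;\xi).$$
Put $V^2=(1+\kappa)^2(\bar L_f^2+\sigma_f^2)$.

**Theorem 3.7 (Convergence for the bilevel problem).** Under Assumptions 1 and 2, $\mathbb E\hat G=\nabla\bar F(x)$ and $\mathbb E\|\hat G\|^2\le V^2$. One estimate has expected cost (6). For $0<\epsilon\le V$, the following hold.

(a) SGD with step size $\epsilon^2/(L_{\bar F}V^2)$ and $T=\lceil2L_{\bar F}V^2\Delta/\epsilon^4\rceil$ iterations satisfies $\frac1T\sum_{t\le T}\mathbb E\|\nabla\bar F(x_t)\|^2\le\epsilon^2$.

(b) A point that is $(\epsilon,\delta)$-Goldstein stationary for $\bar F$ in expectation can be found with $O(V^2\Delta\,\delta^{-1}\epsilon^{-3}+V^2\epsilon^{-2})$ estimates.

*Proof.* Independence and the identity $\sum_iW^i=(I-W)^{-1}$ give $\mathbb E[\hat G\mid z]=G(x,z)$. Theorem 3.6 and Proposition 2.3 then give unbiasedness. Since $\|W_\zeta\|\le\rho$, we have $\|\hat G\|\le(1+\kappa)\|\nabla\tilde f\|$.

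For (a), the descent lemma with step size $\gamma$ bounds the average by $\Delta/(\gamma T)+\gamma L_{\bar F}V^2/2\le\epsilon^2$. For (b), the method of [19] attains the stated bound for every differentiable Lipschitz function, given unbiased gradient estimates with second moment at most $V^2$. ∎

The order $\epsilon^{-4}$ is the optimal one for smooth single-level problems with bounded gradient variance [20]. Theorem 3.7 concerns $\bar F$, which satisfies $|\bar F-F|\le\bar L_f\sigma\sqrt d/\mu$. We make no claim about stationarity for $F$.

## 4 Limits of exact sampling

The following bounds hold already for $\tilde g(y;\zeta)=\frac12\|y\|^2+\zeta^\top y$ on a box, with the law of $\zeta$ unknown. Cost means the worst-case expected number of calls.

**Theorem 4.1.** Let $0<\sigma\le\sigma_g/4$.

(a) Sampling $y_q$ to total variation error $1/10$ costs $\Omega(\sigma_g^2/\sigma^2)$.

(b) Suppose $q$ is drawn first, independently of the oracle, and given to the algorithm. Returning the active set of $y_q$ with error probability at most $\eta\le1/100$ costs $\Omega(\sigma_g^2/(\sigma^2\eta))$.

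(c) Exact sampling costs $\Omega(\sqrt d\,\sigma_g/\sigma)$. If only the variance of the noise is bounded, the cost is infinite.

(d) Replace the Gaussian by any law supported in $\{\|q\|\le\bar r\}$, where $\bar r<\sigma_g/4$. Then no exact sampler terminates almost surely on all instances.

Part (a) shows that (6) is optimal up to a constant whenever $\sigma\le\sigma_g/(\kappa\sqrt{d\Lambda})$. On these instances one call to a Gaussian factory is an exact sampler. Hence (a) and (c) show that Lemma 3.1(b) is optimal for $\tau\le R/4$. Part (d) shows that the perturbations with small support suggested in [1] cannot be used for exact sampling.

## 5 Conclusion

With noisy derivatives, identifying the active set for a prescribed perturbation has infinite expected cost. Drawing the solution for a Gaussian perturbation has finite cost, and for small $\sigma$ that cost is of the same order as producing a crude approximate sample. This removes the identification assumption from the perturbed formulation. We have not determined whether the lower-order term $\kappa^2d\Lambda$ is optimal, or whether finite termination extends to curved constraints.

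## A Appendix

### A.1 Proofs of Section 2

**Proof of Lemma 2.1.** Boundedness means that $Av\le0$ forces $v=0$. By Stiemke's lemma there is $\lambda^0>0$ with $A^\top\lambda^0=0$.

Every $\lambda\ge0$ in $\ker A^\top$ satisfies $\lambda^\top(b-Bx)\ge0$ for all $x$, and hence $B^\top\lambda=0$. Apply this to $\lambda^0$ and to $\lambda^0+tv$, where $v\in\ker A^\top$ and $t$ is small. This gives $\ker A^\top\subseteq\ker B^\top$, which is the claim. ∎

**Proof of Lemma 2.2.** (a) The Jacobian of $y\mapsto y-\nabla\tilde g(y;\zeta)/L$ lies between $0$ and $\rho I$, and $\Pi$ is nonexpansive. This gives the contraction property and (2). Banach's fixed point theorem gives bijectivity. The vector $L(z-\Pi z)$ is normal to $Y$ at $\Pi z$, so $\Psi(z)+q=0$ implies the optimality condition for $\Pi z$.

(b) Inside a cell, $D\Psi=L\big[I-(I-\nabla^2g/L)P\big]$. Its determinant is $L^d\det(I-W)$. Apply the change-of-variables formula to the bi-Lipschitz map $\Psi$.

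(c) Since $\mathcal T$ is nonexpansive,
$$\langle\Psi(z)-\Psi(z'),z-z'\rangle\ge\frac{\|\Psi(z)-\Psi(z')\|^2}{2L}.$$
Let $e$ be a unit normal of the hyperplane. It follows that $t\mapsto e^\top\Psi^{-1}(v+te)$ increases with slope at least $1/(2L)$, for every $v$. Given the component of $q$ orthogonal to $e$, the event confines $e^\top q$ to an interval of length at most $4Lh$. Its probability is at most $4Lh/(\sigma\sqrt{2\pi})\le2Lh/\sigma$. ∎

**Proof of Proposition 2.3.** By (2), $z_q(x)$ is $\kappa$-Lipschitz in $x$. For fixed $x$ it lies almost surely in the interior of a cell. There the implicit function theorem gives
$$\frac{dy_q}{dx}=-\tfrac1L(I-W)^{-1}P\,(\nabla^2_{xy}g)^\top.$$
Dominated convergence yields the gradient formula.

For fixed $z$, the projector $P$ does not depend on $x$. Using $\|(I-W)^{-1}\|\le\kappa$, we get $\|G\|\le(1+\kappa)\bar L_f$. Bounding the change of each factor shows that $G(\cdot,z)$ is Lipschitz with constant $(1+\kappa)(L_f+\bar L_fL_H/\mu)$.

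Now move $x$ at unit speed in a direction $e$. By (3), for almost every time the derivative of $\log p_x(z)$ is bounded in absolute value by
$$\sigma^{-2}\big|e^\top\nabla^2_{xy}g(x,\Pi z)\,\Psi(z)\big|+dL_H/\mu .$$
Under $p_x$ we have $\Psi(z)=-q$. The matrix $\nabla^2_{xy}g(x,\Pi z)$ is within $L_H\|q\|/\mu$ of its value at $q=0$, which is deterministic and has norm at most $L$. So the first term has mean at most $L/\sigma+dL_H/\mu$. Integrating along the segment,
$$\|p_x-p_{x'}\|_{L^1}\le(L/\sigma+2dL_H/\mu)\,\|x-x'\|.$$
Combining this with the two bounds on $G$ gives $L_{\bar F}$. ∎

### A.2 Proofs of Section 3

**Proof of Lemma 3.1.** By scaling, take $\tau=1$.

*Step 1: an unbiased signed estimate of the density.* We use the classical identity [21]
$$\sum_{i\ge0}\frac{(a+i)^i}{i!}(\lambda e^{-\lambda})^i=\frac{e^{a\lambda}}{1-\lambda}\qquad(a\in\mathbb C,\ 0\le\lambda<1).$$
Given $n>0$, let $K$ have the law
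$$\mathbb P(K=i)=\frac{(n+i/2)^i}{2\,i!}\,e^{-n-i/2},$$
and put $\nu=n+K/2$. Taking $\lambda=1/2$ and $a=2(n+s)$ shows that this is a probability law and that
$$\mathbb E(1+s/\nu)^K=e^s\qquad(s\in\mathbb C). \tag{7}$$
Differentiating the identity in $\lambda$ gives $\mathbb EK=2n+2$ and $\operatorname{Var}K=8n+12$. We always have $K/\nu\le2$ and $K/\nu^2\le1/(2n)$. Differentiating (7) twice at $s=0$ gives
$$\mathbb E(K/\nu-1)^2=\mathbb E[K/\nu^2]\le1/(2n). \tag{8}$$

Let $v_i=X_i/\nu$ for $1\le i\le K$, and let $\gamma=\sum_iv_i$. Then $\|\gamma\|\le RK/\nu\le2R$. Define $\hat\phi=\prod_{i}(1-v_i^\top\nabla)\phi$. Differentiating the Fourier representation of $\phi$ gives, for every $\theta\in\mathbb R^d$,
$$\hat\phi(r)=\frac1{(2\pi)^d}\int e^{\frac12s^\top s-s^\top r}\prod_{i=1}^K(1+s^\top v_i)\,dw,\qquad s=\theta+\mathrm iw. \tag{9}$$
Take $\theta=0$. The product is bounded by $e^{2R\|w\|}$, and by (7) its mean is $e^{s^\top m}$. Fubini's theorem gives
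$$\mathbb E\hat\phi(r)=\phi(r-m). \tag{10}$$

*Step 2: a bounded nonnegative weight.* Suppose that $R_1\ge4R$, $n=4RR_1$ and $\|r\|\le R_1$. On the ball $\|\theta\|\le2R_1$ we have $|\theta^\top v_i|\le1/2$. The vectors $u_i=v_i/(1+\theta^\top v_i)$ therefore satisfy
$$\sum_{i=1}^K\|u_i\|\le4R\le R_1,\qquad\sum_{i=1}^K\|u_i\|^2\le\frac{2R^2}n\le\frac18 .$$
Put
$$\Theta(\theta)=\tfrac12\|\theta\|^2-\theta^\top r+\sum_{i=1}^K\log(1+\theta^\top v_i).$$
On the ball, its Hessian $I-\sum_iu_iu_i^\top$ lies between $\frac78I$ and $I$. So the unit gradient step $\theta\mapsto r-\sum_iu_i$ is a contraction of the ball into itself, and it does not increase $\Theta$.

Start from $\theta=r-\gamma$. There $\log(1+t)\le t$ gives $\Theta\le-\frac12\|r-\gamma\|^2$. Iterate until $u_0:=\nabla\Theta(\theta)$ satisfies $\|u_0\|^2\le1/8$. With this $\theta$, formula (9) reads
$$\hat\phi(r)=\frac{e^{\Theta(\theta)}}{(2\pi)^{d/2}}\int\chi(w)\phi(w)\,dw,\qquad \chi(w)=\operatorname{Re}\Big[e^{\mathrm iw^\top u_0}\prod_{i=1}^K(1+\mathrm iw^\top u_i)e^{-\mathrm iw^\top u_i}\Big].$$
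Let $U=\sum_{i=0}^Ku_iu_i^\top$, so that $\operatorname{tr}U\le1/4$. For real $t$, both $|(1+\mathrm it)e^{-\mathrm it}-1|$ and $|\cos t-1|$ are at most $t^2/2$. Hence
$$|\chi(w)-1|\le e^{w^\top Uw/2}-1.$$

Draw $w\sim\mathcal N(0,(I-2U)^{-1})$ and set
$$\omega=e^{\Theta(\theta)+\frac12\|r-\gamma\|^2}\Big[1+\det(I-2U)^{-1/2}e^{-w^\top Uw}(\chi(w)-1)\Big].$$
We have $\det(I-2U)\ge1/2$, and $e^{-t}(e^{t/2}-1)\le1/4$ for $t\ge0$. So the bracket lies within $\sqrt2/4$ of $1$. The prefactor is at most $1$. Changing the measure of $w$ back to $\phi$, we conclude that
$$0\le\omega\le2,\qquad\phi(r-\gamma)\,\mathbb E_w\omega=\hat\phi(r). \tag{11}$$

*Step 3: one trial.* A trial proceeds as follows.

1. Draw $Z\sim\mathcal N(0,I)$ and put $\ell_0=\max\{1,\lfloor\|Z\|/(4R)+\frac12\rfloor\}$.
2. Choose $\ell$ uniformly from $\{\ell_0,\ell_0+1\}$. Set $R_1=4R\ell$ and $n=4RR_1$.
3. Draw $K$, read $X_1,\dots,X_K$, and propose $r=\gamma+Z$.
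4. If $4R(\ell-1)\le\|r\|<4R\ell$, accept with probability $\omega/2$. Otherwise reject.

Fix $r$, and let $\ell$ be the index of the shell that contains it. Because $\|\gamma\|\le2R$, this $\ell$ is always one of the two candidates generated by $Z=r-\gamma$. By (10) and (11), accepted proposals have sub-probability density
$$\mathbb E\big[\phi(r-\gamma)\cdot\tfrac12\cdot\tfrac\omega2\big]=\tfrac14\phi(r-m).$$
Since $n\le4R\|Z\|+32R^2$, we also have $(\mathbb EK^2)^{1/2}\le c(1+R\sqrt d+R^2)$.

*Step 4: the alarm.* Every proposal satisfies $\|r\|\le R+\beta$, where $\beta=\|Z\|+R(K/\nu-1)$. The variable $\beta$ is determined before any $X_i$ is read, and its law is known. By (8) and $n\ge16R^2$, we have $\mathbb E\beta^2\le3d$. Call a trial *large* if $\beta>5\sqrt{d/\eta}$. This has probability $p_*\le\eta/8$.

The procedure has two branches.

- If $\alpha=1$, then with probability $4p_*/\eta$ run one trial conditioned on being large. Return its proposal if it is accepted.
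- In all other cases, run trials conditioned on not being large until one is accepted.

Property (c) is immediate. The first branch contributes the measure $4\,\mathbb P(r\in\cdot,\text{ accepted, large})$. The remaining mass equals $4\,\mathbb P(\text{accepted, not large})$, so the second branch contributes $4\,\mathbb P(r\in\cdot,\text{ accepted, not large})$. By Step 3 the sum is $\mathcal N(m,I)$, which proves (a).

The first branch has second moment of cost at most $4\mathbb EK^2$. Each trial in the second branch has second moment of cost at most $\frac87\mathbb EK^2$, and is accepted with probability at least $1/8$. Minkowski's inequality gives (b). ∎

**Proof of Lemma 3.2.** Let $z^*=\Psi^{-1}(0)$. Then $z^*=\mathcal T(\Pi z^*)$, so $\|z^{\rm in}-z^*\|\le D_0$. By (2), $\|\Psi(z^{\rm in})\|\le2\Xi\sigma$.

We run epochs of the SARAH recursion [13]. An epoch starting from $\hat z_0$ takes $\hat r_0$ to be the mean of $\lceil\kappa^2\rceil$ samples of $\Psi_\zeta(\hat z_0)$. It then performs $j_1=\lceil2\kappa\rceil$ steps. Each step sets $\hat z_{j+1}=\hat z_j-\hat r_j/L$ and takes $\hat r_{j+1}$ to be the mean of $\lceil16\kappa\rceil$ samples of $L[\mathcal T_\zeta(\hat z_j)-\mathcal T_\zeta(\hat z_{j+1})]$.

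By contraction, $\|\hat r_j\|\le\rho^j\|\hat r_0\|$, so $\|\hat r_{j_1}\|^2\le\|\hat r_0\|^2/16$. The sequence $\hat r_j-\Psi(\hat z_j)$ is a martingale with second moment at most $\sigma_g^2/\kappa^2+\mathbb E\|\hat r_0\|^2/16$. Therefore
$$\mathbb E\|\Psi(\hat z_{j_1})\|^2\le\tfrac14\mathbb E\|\hat r_0\|^2+\frac{2\sigma_g^2}{\kappa^2}\le\tfrac14\mathbb E\|\Psi(\hat z_0)\|^2+\frac{9\sigma_g^2}{4\kappa^2}.$$
Run $\lceil\log_2(2\Xi)\rceil$ epochs starting from $z^{\rm in}$. ∎

**Proof of Lemma 3.3.** Condition on the randomness used through step $j$, which includes no later alarm. Lemma 3.1(a) then gives
$$r_0=\Psi(z_0)+\tau_0Z_0,\qquad r_{j+1}=L[\mathcal T(z_j)-\mathcal T(z_{j+1})]+\tau_{j+1}Z_{j+1},$$
where each $Z_j$ is standard normal given the past. The $Z_j$ are thus i.i.d. Since $L(z_{j+1}-z_j)=-r_j$, induction gives
$$r_j=\Psi(z_j)+\sum_{i\le j}\tau_iZ_i. \tag{12}$$

For a fixed vector $m$,
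$$\mathbb E\|m+\tau Z\|^4=\|m\|^4+(2d+4)\tau^2\|m\|^2+d(d+2)\tau^4\le(\|m\|^2+3d\tau^2)^2.$$
So $a_j:=(\mathbb E\|r_j\|^4)^{1/2}$ satisfies $a_0\le\|\Psi(z_0)\|^2+3d\tau_0^2$ and $a_{j+1}\le\rho^2a_j+3d\tau_{j+1}^2$. Summing this recursion and using $\rho\ge1/2$ proves (5).

It follows that $\sum_j\|r_j\|<\infty$ almost surely, so $z_j$ converges. Passing to the limit in (12) gives $\Psi(z_\infty)=-q$, where $q=\sum_i\tau_iZ_i\sim\mathcal N(0,\sigma^2I)$. ∎

**Proof of Lemma 3.4.** Suppose there is no alarm after time $j$. We have $\eta_i\ge\rho^{i/2}/2$ and $\tau_i^2\le\sigma^2\rho^i/\kappa$. So Lemma 3.1(c) gives, for $i>j$,
$$\|r_i\|\le\rho\|r_{i-1}\|+7.1\,\sigma\sqrt{d/\kappa}\,\rho^{i/4}.$$
Using $\sum_{i>j}\rho^{i/4}\le4\kappa\rho^{j/4}$, we obtain
$$\|z_\infty-z_j\|\le L^{-1}\sum_{i\ge j}\|r_i\|\le s_j.$$
This proves the second claim, provided $J$ is finite.

For the first claim, put $t=\rho^{j/12}$. Choose the dyadic side $h\in(th_0/2,\,th_0]$, and let $Q_h$ be the grid cube of that side containing $z_\infty$. Consider five events.

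1. There is an alarm after time $j$. The probability is at most $2\kappa t^6$.
2. We have $s_j>t^2h_0$. By (5), $\mathbb Es_j\le\kappa h_0\big(\|\Psi(z_0)\|/\sigma+33\sqrt{\kappa d}\big)t^3$. So the probability is at most $\Xi_0^ct$.
3. The point $z_\infty$ is within $2t^2h_0$ of the boundary of $Q_h$. The grid shift is independent of $z_\infty$, so the probability is at most $8dt$.
4. The point $z_\infty$ is within $2dh$ of one of the $M$ hyperplanes. By Lemma 2.2(c), the probability is at most $4Mdt$.
5. The cube $Q_h$ violates (4). Its center satisfies $\|\bar z-z^{\rm in}\|\le\sqrt d\,h_0+\|q\|/\mu+D_0$. So the left side of (4) has mean at most $\Xi^ct$, and Markov's inequality gives the same bound for the probability.

Suppose none of these occurs. Then $Q_h$ is good, and $\mathbb B(z_j,s_j)\subseteq\mathbb B(z_\infty,2s_j)\subseteq Q_h$. Hence $J\le j$. A union bound completes the proof. ∎

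**Proof of Lemma 3.5.** Let $Q$ have center $\bar z$ and side $h$. Cells are convex, and $Q$ lies in the $\ell_1$-ball of radius $dh/2$ about $\bar z$. So $Q$ lies in the interior of one cell, and $P$ is constant on it. For $z\in Q$ we have $\|z-\bar z\|\le\sqrt d\,h/2$. By (2), also $\|\Psi_\zeta(z)\|\le S(\bar z)$.

Draw $N\ge1$ with $\mathbb P(N=i)=\rho^{i-1}/\kappa$, and independent samples $\zeta,\zeta',\zeta_1,\dots,\zeta_N$. Define
$$E=-\frac{\langle\Psi_\zeta(z)-\Psi_\zeta(\bar z),\,\Psi_{\zeta'}(z)+\Psi_{\zeta'}(\bar z)\rangle}{2\sigma^2}-\frac{\kappa}{N\rho^{N-1}}\operatorname{tr}\Big[\prod_{i=1}^NW_{\zeta_i}(z)-\prod_{i=1}^NW_{\zeta_i}(\bar z)\Big].$$
By (3) and $\log\det(I-W)=-\sum_{i\ge1}\operatorname{tr}(W^i)/i$, we have $\mathbb EE=\log(p(z)/p(\bar z))$.

The first term is at most $\sqrt d\,hLS(\bar z)/\sigma^2$ in absolute value. Telescoping the products bounds the second by $dL_H\|z-\bar z\|/\mu$. Thus $|E|\le1$ by (4).

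We finish with the Poisson coin of [7, 15]. Propose $z$ uniformly in $Q$. Draw a Poisson(2) number of independent copies $E_i$ of $E$, and accept with probability $\prod_i(1+E_i)/2$. Given $z$, the acceptance probability is
$$e^{\mathbb EE-1}=\frac{p(z)}{e\,p(\bar z)}\ge e^{-2}.$$
Each proposal costs $O(\kappa)$ calls in expectation. ∎

### A.3 Proof of Theorem 4.1

Here $y_q=\Pi(-\mathbb E\zeta-q)$. We may let each call reveal a fresh sample $\zeta$. Let $C$ be the number of samples drawn.

For (a), (b) and (d), take $Y=[0,1]^d$. In instance $t$, where $|t|\le\sigma_g/4$, let $\zeta=\pm\frac12\sigma_ge_1$ with mean $te_1$. The constraint $y_1\ge0$ is active exactly when $q_1+t\ge0$.

The Kullback–Leibler divergence between single samples from instances $t$ and $-t$ is at most $22t^2/\sigma_g^2$. Suppose some output event has probabilities differing by at least $1/4$ on these two instances. Wald's identity and Pinsker's inequality then give
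$$\mathbb E_tC\ge\frac{\sigma_g^2}{176\,t^2}. \tag{13}$$

**(a)** Take $t=\sigma$. The probabilities that $y_1\ge0$ is active differ by more than $0.68$. For the algorithm's output they therefore differ by more than $0.48$. Apply (13).

**(b)** Take $t=20\eta\sigma$. The event $\mathcal E=\{|q_1|<t\}$ has probability at least $15\eta$. On $\mathcal E$ the two instances have opposite correct answers, and each conditional error probability is at most $1/15$. Applying (13) conditionally on $\mathcal E$ gives
$$\mathbb E_tC\ge\frac{15\eta\,\sigma_g^2}{176\,t^2}=\Omega\Big(\frac{\sigma_g^2}{\sigma^2\eta}\Big).$$

**(d)** Take $t=\sigma_g/4$. The constraint is active with probability one on instance $t$ and with probability zero on instance $-t$. But every finite sequence of samples has positive probability on both instances. An almost surely terminating algorithm therefore has mutually absolutely continuous output laws on the two instances, so it cannot be exact.

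**(c)** We use a rare-outlier argument, in the spirit of [22] and [7, Section 4]. Choose a centered box $Y$ so large that
$$\mathbb E\big[\|q\|\,\mathbf 1\{q\in\operatorname{int}Y\}\big]\ge\sigma\sqrt d/2.$$
In the base instance, $\zeta=0$. In an alternative instance, $\zeta=v$ with probability $\eta$ and $\zeta=0$ otherwise, where $\|v\|=\sigma_g$.

Runs that see only zeros contribute the output measure $\mathbb E_0[(1-\eta)^C;\ \text{output}\in\cdot\,]$, which does not depend on $v$. By exactness, its density on $\operatorname{int}Y$ is at most
$$\inf_v\phi_\sigma(y+\eta v)\le\phi_\sigma(y)\,e^{-\eta\sigma_g\|y\|/\sigma^2},$$
where the infimum is over a countable dense set of directions. Subtracting from the base law gives
$$\eta\,\mathbb E_0C\ge\mathbb E_0\big[1-(1-\eta)^C;\ \text{output}\in\operatorname{int}Y\big]\ge\int_{\operatorname{int}Y}\phi_\sigma(y)\big(1-e^{-\eta\sigma_g\|y\|/\sigma^2}\big)\,dy .$$
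Divide by $\eta$ and let $\eta\to0$. This yields $\mathbb E_0C\ge\sqrt d\,\sigma_g/(2\sigma)$.

The alternatives have variance at most $\eta\|v\|^2$, which tends to zero. Under a variance bound alone, the argument therefore applies with $\|v\|$ arbitrarily large, and $\mathbb E_0C=\infty$. ∎
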